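\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\def\E{\mathbb{E}}
\def\tv{\mathsf{d}}
\def\He{\mathsf{H}}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{Identification of Sampled First Order L\'evy Systems:\\ Minimax Rates below the Index $2/3$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Linear systems driven by a L\'evy process serve as models for dependent returns. Gerencs\'er and M\'anfay formulated such a system in continuous time, but developed their identification method for a discrete-time version. We determine how much of the accuracy available in that version survives in the original model. We consider a stable and inverse stable first order system, initially at rest and observed on $[0,1]$ with step $h\to0$. The noise has a known law of index $\alpha$, either symmetric stable or CGMY without added drift. In discrete time the minimax rate in probability is $h^{1/\alpha-1/2}$ for both the pole and the zero. For the sampled continuous-time system this rate is attainable if and only if $\alpha\ge2/3$. For $\alpha<2/3$ we prove that the minimax rates are
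\[
h^{\frac{4-4\alpha+5\alpha^2}{2\alpha(2+\alpha)}}\quad\text{for the pole},\qquad
h^{\frac{4+\alpha^2}{(1+\alpha)(2+\alpha)}}\quad\text{for the zero}.
\]
The lower bounds hold for all estimators, and an explicit three-stage method attains them without logarithmic loss. The slower rates are caused by the unobserved positions of the jumps within the sampling intervals.
\end{abstract}

\section{Introduction}

Geometric L\'evy processes reproduce the jumps and the fat tails of prices, but they make returns independent. To allow for memory, Gerencs\'er and M\'anfay \cite{GM1} proposed to pass a L\'evy process $Z$ through a finite dimensional linear system and to use the output $Y$ as the logarithm of the price. The basic example of such a L\'evy system is
\begin{equation}\label{eq:cont}
dX_t=-aX_t\,dt+dZ_t,\qquad dY_t=(b-a)X_t\,dt+dZ_t ,
\end{equation}
with $a,b>0$ and $a\neq b$. Only $Y$ is observed. The transfer function is $(s+b)/(s+a)$, and for brevity we call $a$ the pole and $b$ the zero.

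Because the likelihood of (\ref{eq:cont}) is hard to handle, the system is replaced in \cite{GM1} by a discrete-time system, driven by the increments of $Z$ over intervals of length $h$. It is shown there that an empirical characteristic function (ECF) method can outperform the prediction error method under CGMY noise. A modified ECF method, essentially efficient for the discrete-time system, is given in \cite{GM2}.

These results concern a fixed $h$, but they suggest very high accuracy when $h$ is small. Let $\varphi$ be the characteristic function of the increments and $\varepsilon_{n\theta}$ the gradient of the estimated innovation. For symmetric noise and one frequency $u$, the asymptotic covariance matrix in \cite[Section 8]{GM1} is
\[
\frac{1-\varphi(2u)}{2u^2\varphi(u)^2}\,\big(\E[\varepsilon_{n\theta}\varepsilon_{n\theta}^T]\big)^{-1}.
\]
Here $\varepsilon_{n\theta}$ is of order $h$. If the small jumps have index $\alpha$, then formally taking $u=h^{-1/\alpha}$ and $1/h$ observations gives an error of order $h^{1/\alpha-1/2}$. We ask whether any method can achieve this for the system (\ref{eq:cont}) from which \cite{GM1} starts.

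The rate $h^{1/\alpha-1/2}$ is familiar from drift estimation when the state is observed; see Cl\'ement and Gloter \cite{CG}, Masuda \cite{Ma}, and Kulyk and Masuda \cite{KM}. The value $\alpha=2/3$ also occurs in that setting. Cl\'ement \cite{Cl} proves that the Euler scheme approximates the sampled path in total variation when $\alpha>2/3$, and that the restriction disappears if the drift is integrated exactly. For systems with a hidden state, Schlemm and Stelzer \cite{SS} study quasi-likelihood estimation at fixed $h$, and \cite{BS,FF} study the recovery of the noise as $h\to0$. We know of no earlier minimax rates for (\ref{eq:cont}) with $\alpha<2/3$.

We show that with a hidden state no method removes the threshold. For a system at rest at time $0$, observed on $[0,1]$ and driven by noise of known law satisfying Condition 1 below, the minimax rates are $h$ raised to the following powers.
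\[
\renewcommand{\arraystretch}{1.9}
\begin{array}{l|c|c}
 & \text{pole} & \text{zero}\\ \hline
\text{discrete time, }0<\alpha<2 & 1/\alpha-1/2 & 1/\alpha-1/2\\
\text{sampled, }2/3\le\alpha<2 & 1/\alpha-1/2 & 1/\alpha-1/2\\
\text{sampled, }0<\alpha<2/3 & \dfrac{4-4\alpha+5\alpha^2}{2\alpha(2+\alpha)} & \dfrac{4+\alpha^2}{(1+\alpha)(2+\alpha)}
\end{array}
\]
The last row is the main result. The numerical example of \cite{GM1} has $\alpha=1/2$. In that case the discrete-time rate $h^{3/2}$ becomes $h^{13/10}$ for the pole and $h^{17/15}$ for the zero. As $\alpha\to0$ the discrete-time exponent tends to infinity, while the exponent for the zero stays below $2$.

An informal explanation is as follows. The effect of a jump of size $x$ on later returns depends, at order $h^2x$, on its unobserved position within the sampling interval. Over a time $\tau$ these terms add up to $h^2\tau^{1/\alpha}$, while a median of $\tau/h$ returns has accuracy $h^{1/\alpha}(\tau/h)^{-1/2}$. The two quantities agree at
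\begin{equation}\label{eq:tau}
\tau=h^{\frac{2-3\alpha}{2+\alpha}},
\end{equation}
which is small exactly when $\alpha<2/3$. The pole must then be estimated by combining $1/\tau$ short windows. The zero is harder. Changing it slightly has almost the same effect as shifting all jump positions by a common amount, and this can be detected only from jumps close to a sampling time.

\section{L\'evy processes of stable type}

The symmetric $\alpha$-stable process, $0<\alpha<2$, has L\'evy measure
\[
\nu(dx)=C_0|x|^{-1-\alpha}dx .
\]
For $\alpha<1$ it has finite variation and is the sum of its jumps. The CGMY process \cite{CGMY} has L\'evy measure $f\nu$, where $f(x)=e^{-G|x|}$ for $x<0$ and $f(x)=e^{-Mx}$ for $x>0$. We write $\alpha$ for its fourth parameter. For $\alpha\ne1$ its characteristic exponent is
\[
C_0\Gamma(-\alpha)\big((M-iu)^\alpha-M^\alpha+(G+iu)^\alpha-G^\alpha\big),
\]
with no added drift. For $\alpha=1$ we take the symmetric process, with $G=M$.

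\medskip\noindent
\textbf{Condition 1} The law of $(Z_t)_{0\le t\le1}$ is known, and is equivalent to the law of the symmetric stable process with L\'evy measure $\nu$.
\medskip

The CGMY exponent differs from the stable one by $\int(e^{iux}-1)(f-1)\,d\nu$, and $\int(\sqrt f-1)^2d\nu<\infty$. Hence the CGMY process satisfies Condition 1, by Theorem \ref{th:sato} of the Appendix.

\section{Sampled L\'evy systems}

\textbf{Condition 2} The parameter $\theta=(a,b)$ lies in a known compact set $D\subset\{a>0,\ b>0,\ a\ne b\}$ with non-empty interior, and $X_0=Y_0=0$.
\medskip

Let $h=1/N$. We call $((n-1)h,nh]$ the $n$th \emph{cell}, and write $\int_n$ for an integral over it. The \emph{position} of a time $t$ in this cell is $u_t=n-t/h$. Put
\[
\xi_n=\int_n dZ_t,\qquad L=b-a,\qquad \rho=e^{-ah},\qquad \gamma=L(1-\rho)/a .
\]
The map $\theta\mapsto((1-\rho)/h,\gamma/h)$ and its inverse are Lipschitz on bounded sets, uniformly for small $h$. Throughout, $h$ is sufficiently small, and $c,C$ are positive constants independent of $h$ and $\theta$. We write $\tv$ for total variation distance and $\He$ for Hellinger distance.

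The \emph{sampled system} has the observations $y_n=Y_{nh}-Y_{(n-1)h}$, $1\le n\le N$. We compare it with the recursion
\begin{equation}\label{eq:model}
y_n=m_n+\xi_n,\qquad m_{n+1}=\rho m_n+\gamma\xi_n+\chi_n,\qquad
\chi_n=h^2\int_n\omega_\theta(u_t)\,dZ_t ,
\end{equation}
where $m_1=0$. For $\omega_\theta=0$ this is the first order \emph{discrete-time system} of \cite{GM1}.

\begin{lemma}\label{lem:red}
Let $Z$ be symmetric stable. There is a function $\omega_\theta(u)=\omega(u,\theta,h)$, smooth in all variables up to $h=0$, with
\begin{equation}\label{eq:omega}
\omega(0,\theta,h)=0,\qquad \omega(u,\theta,0)=-Lbu ,
\end{equation}
such that the laws of $(y_n)_{n\le N}$ in the sampled system and in (\ref{eq:model}) are within total variation distance $C\sqrt h$.
\end{lemma}

\begin{proof}
Let $g(s)=1+L(1-e^{-as})/a>0$. With $m_n=\gamma X_{(n-1)h}$, the sampled system satisfies
\[
y_n=m_n+\int_n g(nh-t)\,dZ_t,\qquad m_{n+1}=\rho m_n+\gamma\int_n e^{-a(nh-t)}dZ_t .
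\]
The pairs of integrals are independent for different $n$. Put $l(s)=e^{-as}/g(s)$, so that $l(0)=1$ and $l'(0)=-b$. The logarithm of the characteristic function of a pair is a fixed multiple of
\[
\int_0^h|v_1+v_2\gamma l(s)|^\alpha g(s)^\alpha ds
=\sigma^\alpha h\int_0^1\big|v_1+v_2(\gamma+h^2\omega_\theta(u))\big|^\alpha du .
\]
Here we substituted $u=\int_0^sg^\alpha/\int_0^hg^\alpha$, with inverse $s(u)$, and set
\[
\sigma^\alpha=\frac1h\int_0^hg^\alpha,\qquad
\omega_\theta(u)=\frac\gamma h\int_0^{s(u)/h}l'(hr)\,dr .
\]
By the implicit function theorem $s(u)/h$ is smooth in $(u,\theta,h)$ and equals $u$ at $h=0$. This gives (\ref{eq:omega}).

Thus the sampled output has the law of $\sigma y$, with $y$ given by (\ref{eq:model}) and $\sigma=1+O(h)$. Given the subordinator $S$ of Theorem \ref{th:sub}, $y$ is a centered Gaussian vector in $\mathbb R^N$. The conditional Kullback--Leibler divergence between $y$ and $\sigma y$ is at most $CN(\sigma-1)^2\le Ch$. Pinsker's inequality completes the proof.
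\end{proof}

By (\ref{eq:omega}) we have $\omega_\theta(u)=-Lbu(1+O(h))$ and $|\omega_\theta'|\asymp1$. In (\ref{eq:model}),
\begin{equation}\label{eq:kernel}
m_n=\int_0^{(n-1)h}g_n(t)\,dZ_t,\qquad |g_n|\asymp h,\qquad |\partial_\theta g_n|\le Ch ,
\end{equation}
since $g_n(t)=\rho^{n-1-i}(\gamma+h^2\omega_\theta(u_t))$ on cell $i<n$.

For trial values $\rho',\gamma'$ we use the estimated innovations of the discrete-time system,
\begin{equation}\label{eq:inv}
\varepsilon_n(\rho',\gamma')=y_n-\gamma'\sum_{i<n}(\rho'-\gamma')^{n-1-i}y_i .
\end{equation}
Substituting (\ref{eq:model}) gives $\varepsilon_n=\xi_n+e_n$, where $e_1=0$ and
\begin{equation}\label{eq:err}
e_{n+1}=(\rho'-\gamma')e_n+(\gamma-\gamma')\xi_n+\chi_n+(\rho-\rho')m_n .
\end{equation}

\section{Two identification problems}

The symbols $O_P$ and $o_P$ are understood uniformly in $\theta\in D$. Thus $x_h=O_P(r_h)$ means that
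\[
\lim_{T\to\infty}\limsup_{h\to0}\sup_{\theta\in D}P_\theta(|x_h|>Tr_h)=0 .
\]

\begin{definition}
We call $r_h$ the \emph{minimax rate} for $a$ if some estimator satisfies $\hat a-a=O_P(r_h)$, and for some $c>0$
\[
\liminf_{h\to0}\ \inf_{\hat a}\ \sup_{\theta\in D}P_\theta(|\hat a-a|\ge cr_h)>0 .
\]
The infimum is over all measurable functions of $y_1,\dots,y_N$. The definition for $b$ is the same.
\end{definition}

\textit{The sampled system below the threshold.} With $\tau$ given by (\ref{eq:tau}), our main result reads as follows.

\begin{theorem}\label{th:main}
Assume Conditions 1 and 2, and let $0<\alpha<2/3$. In the sampled system the minimax rates for $a$ and $b$ are
\[
r_a=h\tau^{\frac1\alpha-\frac12}=h^{\frac{4-4\alpha+5\alpha^2}{2\alpha(2+\alpha)}},\qquad
r_b=h\tau^{\frac1{1+\alpha}}=h^{\frac{4+\alpha^2}{(1+\alpha)(2+\alpha)}} .
\]
The lower bound for $b$ also holds for estimators that are given the value of $a$.
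\end{theorem}

\textit{The discrete-time system.} For comparison we prove the following result, which also covers the remaining indices.

\begin{theorem}\label{th:disc}
Assume Conditions 1 and 2. The minimax rate for both $a$ and $b$ is $h^{1/\alpha-1/2}$ in the discrete-time system for $0<\alpha<2$, and in the sampled system for $2/3\le\alpha<2$.
\end{theorem}

\textit{Remark 1}: For $\alpha<2/3$ we have $r_a=h^{1/\alpha-1/2}/\tau$ and $r_a=o(r_b)$. The three rates therefore differ by powers of $h$.

\medskip
The event that an estimator has a given error at $\theta$ is a set of paths of $Z$. Under two equivalent probability measures, the same sequences of events have probability tending to zero. It is therefore enough to prove both theorems for symmetric stable noise. By Lemma \ref{lem:red} we may then replace the sampled system by (\ref{eq:model}). \emph{From now on $Z$ is symmetric stable, and $P_\theta$ is the law of $y$ in (\ref{eq:model}).}

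For $\alpha<2/3$ let $w$ be the smallest odd integer with $w\ge\tau/h$, and put
\[
J=\tau^{1/\alpha},\qquad \Delta=h^2J,\qquad \eta=\tau^{1/(1+\alpha)},\qquad \Lambda=J/\eta .
\]
A window of $w$ cells typically has a largest jump of order $J$, and $\Delta$ is the effect of the position of that jump. We have $w\to\infty$ and
\begin{equation}\label{eq:scales}
w\Delta^2\asymp h^{2/\alpha},\qquad \Lambda^\alpha=\eta,\qquad r_a=hJ/\sqrt\tau,\qquad r_b=h\eta .
\end{equation}
The total variation of the driving noise on $[0,1]$ is denoted by $V$.

\section{Lower bounds}

\begin{theorem}\label{th:two}
Let $\theta$ be an interior point of $D$. There is $\delta>0$ such that $\tv(P_\theta,P_{\theta'})\le1/3$ for small $h$ in each of the following cases:
\begin{itemize}
\item[(a)] $|\theta'-\theta|=\delta h^{1/\alpha-1/2}$;
\item[(b)] $\alpha<2/3$, $a'=a+\delta r_a$, and $b'$ is chosen so that $\gamma'=\gamma$;
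\item[(c)] $\alpha<2/3$, $a'=a$ and $b'=b+\delta r_b$.
\end{itemize}
Here $\omega_\theta$ is the function of Lemma \ref{lem:red}. Case (a) also holds for the discrete-time system.
\end{theorem}

If two laws are within distance $1/3$, every estimator of a coordinate errs by at least half the difference of its two values, with probability at least $1/3$ under one of them. So Theorem \ref{th:two} implies all the lower bounds in Theorems \ref{th:main} and \ref{th:disc}.

The proof uses two lemmas. The first lets one half of the noise hide a change of parameter in the other half. Let $Q_\theta$ be the law of $y$ when $\nu$ is replaced by $\nu/2$. For $v\in\mathbb R^N$ let $s_\theta(v)$ be the total variation distance between $Q_\theta$ and its translate by $v$. The function $s_\theta$ is subadditive and at most $1$.

\begin{lemma}\label{lem:half}
Let $y^0,y^1$ be random vectors on one probability space, where $y^0$ has law $Q_\theta$ and $y^1$ has law $\tilde Q$. With $v=y^1-y^0$,
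\[
\tv(P_\theta,P_{\theta'})\le2\,\tv(\tilde Q,Q_{\theta'})+\E[s_\theta(v)+s_{\theta'}(v)] .
\]
\end{lemma}

\begin{proof}
By linearity $P_\theta=Q_\theta*Q_\theta$. Conditioning on $(y^0,y^1)$ gives $\tv(Q_\theta*Q_\theta,\tilde Q*Q_\theta)\le\E s_\theta(v)$. Hence
\[
\tv(P_\theta,Q_{\theta'}*Q_\theta)\le\tv(\tilde Q,Q_{\theta'})+\E s_\theta(v).
\]
The same argument with the common factor $Q_{\theta'}$ bounds $\tv(Q_\theta*Q_{\theta'},P_{\theta'})$.
\end{proof}

The second lemma bounds $s_\theta$. Its proof moves jump times, as in the calculus of Carlen and Pardoux \cite{CP}.

\begin{lemma}\label{lem:shift}
(i) For every $\alpha$, and also when $\omega_\theta=0$, we have $s_\theta(v)\le Ch^{-1/\alpha}|v|$, where $|v|$ is the Euclidean norm.

(ii) Let $\alpha<2/3$, let $\omega_\theta$ be as in Lemma \ref{lem:red}, and let $v_1=0$, $v_{n+1}=\rho v_n+d_n$. Then
\[
s_\theta(v)\le C\Delta^{-1}\sqrt{Nw}\,\max_n|d_n| .
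\]

(iii) If in (ii) the $d_n$ are random and orthogonal in $L^2$, then
\[
\E s_\theta(v)\le C\Delta^{-1}\Big(\sum_n\E d_n^2\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Put $q=\rho-\gamma\in(0,1)$. At the true parameter the filter (\ref{eq:inv}) is an invertible linear map of norm at most $1+N|\gamma|\le C$. By (\ref{eq:err}) it sends $y$ to
\[
\varepsilon_n=\xi_n+\sum_{i<n}q^{n-1-i}\chi_i .
\]
Let $\tilde v$ be the image of $v$. Then $s_\theta(v)=\tv(\varepsilon,\varepsilon+\tilde v)$.

(i) Given the subordinator $S$ and all $\chi_i$, the $\xi_n$ are independent Gaussian variables with variances
\[
\sigma_n^2=\min_{\vartheta\in\mathbb R}\int_n(1-\vartheta\omega_\theta(u_t))^2\,dS_t .
\]
Since $\omega_\theta(u)=-Lbu(1+O(h))$, for every $\vartheta$ we have $|1-\vartheta\omega_\theta|\ge1/3$ on the whole of $[0,1/4]$ or on the whole of $[3/4,1]$. This is also true if $\omega_\theta=0$. Thus $9\sigma_n^2$ is at least the smaller of two increments of $S$ over intervals of length $h/4$, and $\E\sigma_n^{-2}\le Ch^{-2/\alpha}$. It follows that
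\begin{equation}\label{eq:white}
\tv(\varepsilon,\varepsilon+\tilde v)\le\E\Big(\sum_n\tilde v_n^2/\sigma_n^2\Big)^{1/2}\le Ch^{-1/\alpha}|\tilde v| .
\end{equation}

(ii), (iii) Now $\tilde v_n=\sum_{i<n}q^{n-1-i}d_i$. Split the noise into two independent parts, each with L\'evy measure $\nu/4$.

For uniform $u$, the density of $\omega_\theta(u)$ is bounded below on an interval of length at least $c$. Choose a density $p$ supported in this interval, a translate of a fixed density whose square root is $C^1$. Take the jumps of the first part with size in $[J,2J]$. Thin them according to their position, keeping a fixed proportion, so that for the retained jumps $\omega_\theta(u_t)$ has density $p$. Call a cell \emph{marked} if it contains a retained jump. Cells are marked independently, with probability of order $hJ^{-\alpha}\asymp1/w$. Extend the marks in the same way to $n>N$.

Let $\pi(i)$ be the first marked cell with index at least $i$. We defer the input $d_i$ to that cell. More precisely, write $\tilde v=v'+v''$, where
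\[
v_n'=\sum_{k<n}q^{n-1-k}\bar d_k,\qquad \bar d_k=\sum_{i:\,\pi(i)=k}q^{k-i}d_i,\qquad
v_n''=\sum_{i:\,i<n\le\pi(i)}q^{n-1-i}d_i .
\]
Condition on the cells and sizes of the retained jumps, and on all other jumps of the first part. The retained values of $\omega_\theta(u_t)$ are then independent with density $p$. In each marked cell $k$ choose one retained jump, of size $x\ge J$, and translate its value by $\bar d_k/(h^2x)$. This adds $\bar d_k$ to $\chi_k$ and leaves every $\xi_n$ unchanged, so it adds $v'$ to $\varepsilon$. By Theorem \ref{th:hell} the cost in total variation is at most $C\Delta^{-1}(\sum\bar d_k^2)^{1/2}$.

To the shift $v''$ we apply (\ref{eq:white}) for the second part of the noise. By (\ref{eq:scales}),
\begin{equation}\label{eq:defer}
s_\theta(v)^2\le C\Delta^{-2}\,\E_{\rm marks}\Big[\sum_k\bar d_k^2+\frac1w\sum_n(v_n'')^2\Big].
\end{equation}
We have $P(\pi(i)=\pi(j))\le e^{-c|i-j|/w}$, and the number of terms in $v_n''$ has second moment at most $Cw^2$. So the expectation is at most $CNw\max d_n^2$, which proves (ii). For (iii), average (\ref{eq:defer}) over $d$, which is independent of the marks. The cross terms vanish and $\E[\pi(i)-i]\le Cw$, so the expectation is at most $C\sum\E d_n^2$.
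\end{proof}

\begin{proof}[Proof of Theorem \ref{th:two}]
In (a) and (b) let $y^0,y^1$ be the outputs for $\theta,\theta'$ driven by the same noise, with L\'evy measure $\nu/2$. Then $\tilde Q=Q_{\theta'}$.

(a) By (\ref{eq:kernel}),
\[
\E[|v|^2\mid S]\le CNh^2|\theta'-\theta|^2S_1=C\delta^2h^{2/\alpha}S_1 .
\]
Lemmas \ref{lem:half} and \ref{lem:shift}(i) give $\tv(P_\theta,P_{\theta'})\le2\E\min(1,C\delta\sqrt{S_1})$, which tends to $0$ with $\delta$.

(b) Here $|\theta'-\theta|\le C\delta r_a$ and
\[
v_{n+1}-\rho v_n=(\rho'-\rho)m_n'+(\chi_n'-\chi_n).
\]
By subadditivity we treat the two inputs separately. The first is at most $C\delta r_ah^2V$ in absolute value. By Lemma \ref{lem:shift}(ii) and (\ref{eq:scales}) it contributes at most $C\delta V$ to $s_\theta(v)$. Given the times and absolute sizes of the jumps, the variables $\chi_n'-\chi_n$ are orthogonal, and their second moments sum to at most $(C\delta r_ah^2V)^2$. By Lemma \ref{lem:shift}(iii) they contribute at most $C\delta hV/\sqrt\tau\le C\delta V$ in conditional expectation. Exchanging $\theta$ and $\theta'$ gives the same bound for $s_{\theta'}(v)$. Hence $\tv(P_\theta,P_{\theta'})\le2\E\min(1,C\delta V)$, which tends to $0$ with $\delta$.

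(c) Put $\zeta=\delta\eta$ and
\[
f_0=\omega_\theta,\qquad f_1=\omega_{\theta'}+(\gamma'-\gamma)/h^2 .
\]
Then $\|f_1-f_0\|_{C^1}\le C\zeta$, $|f_i'|\asymp1$ and $|f_i''|\le C$. The two systems have the same $\rho$. A jump $(t,x)$ in cell $n$ contributes $x$ to $\xi_n$ and $x(\gamma+h^2f_i(u_t))$ to $m_{n+1}$, with $i=0$ under $\theta$ and $i=1$ under $\theta'$. So the output is the same function of the Poisson process of triples $(n,x,f_i(u_t))$ in both cases.

We pass from $f_0$ to $f_1$ partly by moving the points and partly by changing their intensity. This combination is the idea behind the Hellinger--Kantorovich distance \cite{LMS}. For a large constant $C_1\ge1$ define
\[
f^x(u)=
\begin{cases}
f_1(u), & |x|\le2J,\\[2pt]
f_0(u)+\Big(1-\dfrac{|x|}{J}\min(u,1-u)\Big)_+(f_1-f_0)(u), & 2J<|x|\le J/(C_1\zeta),\\[6pt]
f_0(u), & |x|>J/(C_1\zeta).
\end{cases}
\]
Let $y^0$ and $y^1$ be built from the same jumps, of intensity $dt\,\nu(dx)/2$, using $f_0(u_t)$ and $f^x(u_t)$ respectively.

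\emph{Moving the points.} We have $v_{n+1}=\rho v_n+d_n$, where $d_n$ is the sum of $h^2x(f^x-f_0)(u_t)$ over the jumps in cell $n$. The $d_n$ are independent and symmetric. In all three ranges,
\[
\int_0^1(f^x-f_0)^2du\le C\zeta^2\frac J{|x|}\,\mathbf 1_{|x|\le J/\zeta}.
\]
Since $\alpha<1$ and $J^\alpha=\eta^{1+\alpha}$,
\[
\sum_n\E d_n^2\le Ch^4\zeta^2J\int_{|x|\le J/\zeta}|x|\,\nu(dx)\le C\Delta^2\zeta^{1+\alpha}J^{-\alpha}=C\Delta^2\delta^{1+\alpha}.
\]
Lemma \ref{lem:shift}(iii) gives $\E[s_\theta(v)+s_{\theta'}(v)]\le C\delta^{(1+\alpha)/2}$.

\emph{Changing the intensity.} Let $\He_x$ be the Hellinger distance between the laws of $f^x(u)$ and $f_1(u)$ for uniform $u$. It is zero in the first range.

In the second range $f^x$ and $f_1$ agree at $0$ and $1$. Their derivatives differ by $O(\zeta|x|/J)$ on a set of measure $2J/|x|$, and by $O(\zeta)$ elsewhere. If $C_1$ is large, $\phi=f_1^{-1}\circ f^x$ is therefore an increasing bijection of $[0,1]$. As $\phi(u)=u+O(\zeta)$, the same two bounds hold for $\phi'-1$. Hence
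\[
\He_x^2=\int_0^1(\sqrt{\phi'}-1)^2du\le C\zeta^2|x|/J .
\]
In the third range the two densities are bounded, their supports differ by a set of measure $O(\zeta)$, and on the common support they differ by $O(\zeta)$. So $\He_x^2\le C\zeta$.

The intensities of the triples differ only for $|x|>2J$, where they are finite. By Theorem \ref{th:hell},
\[
\tv(\tilde Q,Q_{\theta'})^2\le C\int\min(\zeta^2|x|/J,\zeta)\,\nu(dx)\le C\zeta^{1+\alpha}J^{-\alpha}=C\delta^{1+\alpha}.
\]
Lemma \ref{lem:half} now gives $\tv(P_\theta,P_{\theta'})\le C\delta^{(1+\alpha)/2}$.
\end{proof}

\section{A three-stage method}\label{sec:method}

The method uses only $D$, $\alpha$ and $C_0$. The median of an even number of values is the mean of the two middle ones, and ties in an optimization are broken measurably.

\textit{Stage 1: a preliminary estimate.} For $\theta'\in D$ let $\varepsilon_n(\theta')$ be given by (\ref{eq:inv}) with the corresponding $\rho',\gamma'$. Let $\tilde\theta$ minimize over $D$ the cost function
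\[
\mathcal C_N(\theta')=\sum_I|I|^2\,\big|\med\{\varepsilon_n(\theta'):(n-1)h\in I\}\big| ,
\]
where $I$ runs over the dyadic subintervals of $[0,1)$ of length at least $\sqrt h$. The other two stages are needed only for the sampled system with $\alpha<2/3$.

\textit{Stage 2: the pole.} Round the value of $\gamma$ at $\tilde\theta$ to the nearest point $\bar\gamma$ of $h^2\mathbb Z$. Form $B=\lfloor N/(3w)\rfloor\asymp1/\tau$ consecutive blocks of $3w$ cells. Let $n_j$ be the first index of block $j$, and let $I_j^-,I_j^0,I_j^+$ be its left, middle and right thirds. For $n$ in block $j$ put
\[
z_n(\rho')=\beta_n(\rho')\,\varepsilon_n(\rho',\bar\gamma),\qquad \beta_n(\rho')=(\rho'-\bar\gamma)^{-(n-n_j)},
\]
and define
\[
F_j(\rho')=\med_{I_j^+}z_n(\rho')-\med_{I_j^-}z_n(\rho'),\qquad
U_j(\rho')=\max_{I_j^0}z_n(\rho')-\med_{I_j^0}z_n(\rho').
\]
Let $\bar a=1+\max_Da$. Let $\hat\rho_j$ be the smallest zero of $F_j$ in $[1-\bar ah,1]$, or $1$ if there is none. Set $\hat\rho=\med_j\hat\rho_j$.

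\textit{Stage 3: the zero.} If the middle third contains a large positive jump, then $U_j$ measures its size and $F_j$ measures its lasting effect on the residuals. For an interval $I$ let
\[
\hat n(I)=\#\Big\{j:\ U_j(\hat\rho)\in[\Lambda,2\Lambda],\ \ \frac{F_j(\hat\rho)}{h^2U_j(\hat\rho)}\in I\Big\}.
\]
A \emph{grid interval} is an interval $(x,x']$ with endpoints in $\eta\mathbb Z\cap[-1/h,1/h]$. Following the excess mass idea of M\"uller and Sawitzki \cite{MS}, choose a grid interval that maximizes
\[
\mathcal E(I)=\hat n(I)-\lambda|I|/\eta,\qquad \lambda=\frac{\nu([1.4,1.6])}{128\max_D|Lb|}.
\]
Let $\hat\kappa$ be its right endpoint if $\bar\gamma>0$, and its left endpoint otherwise. Put $\hat\gamma=\bar\gamma+h^2\hat\kappa$, and let $(\hat a,\hat b)$ be the parameter corresponding to $(\hat\rho,\hat\gamma)$.

\section{Analysis}

The following result supplies the upper bounds in Theorems \ref{th:main} and \ref{th:disc}.

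\begin{theorem}\label{th:upper}
Assume Conditions 1 and 2. Then $\tilde\theta-\theta=O_P(h^{1/\alpha-1/2})$ in the discrete-time system, and $\tilde\theta-\theta=O_P(h^{1/\alpha-1/2}+h)$ in the sampled system. In the sampled system with $\alpha<2/3$,
\[
\hat a-a=O_P(r_a),\qquad \hat b-b=O_P(r_b).
\]
\end{theorem}

We prove one lemma for each stage, working as before with (\ref{eq:model}). We often use that $\med(x_n+p_n)-\med x_n$ lies between $\min p_n$ and $\max p_n$.

\begin{lemma}\label{lem:one}
We have $\tilde\theta-\theta=O_P(h^{1/\alpha-1/2}+h)$. The term $h$ can be omitted if $\omega_\theta=0$.
\end{lemma}

\begin{proof}
Summation by parts and L\'evy's maximal inequality give
\begin{equation}\label{eq:chi}
\sup_{0<q\le1}\max_n\Big|\sum_{i<n}q^{n-1-i}\chi_i\Big|\le2\max_n\Big|\sum_{i\le n}\chi_i\Big|=O_P(h^2).
\end{equation}
Let $\mathcal C^0$ be the cost computed from the $\xi_n$. Since $\sum_I|I|^{3/2}<\infty$, Lemma \ref{lem:med} gives $\E\mathcal C^0\le Ch^{1/\alpha+1/2}$. By (\ref{eq:err}),
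\[
\mathcal C_N(\tilde\theta)\le\mathcal C_N(\theta)\le\mathcal C^0+O_P(h^2).
\]

For $\theta'\in D$ write $(\gamma-\gamma',\rho-\rho')=h\ell(s_1,s_2)$, where $s$ is a unit vector and $\ell\asymp|\theta'-\theta|$. Define
\[
\Phi(t)=\int_0^te^{-b'(t-r)}(s_1\,dZ_r+s_2LX_r\,dr),
\]
with $X$ given by (\ref{eq:cont}). We use the identity
\[
\sum_{i\le k}q^{k-i}\xi_i=Z_{kh}-(1-q)\sum_{i<k}q^{k-1-i}Z_{ih}.
\]
Together with (\ref{eq:chi}) and the convergence of Riemann sums of a c\`adl\`ag path, it first gives $m_n/h=LX_{(n-1)h}+o_P(1)$. Applied to (\ref{eq:err}), where $\rho'-\gamma'=1-b'h+O(h^2)$, it then gives
\begin{equation}\label{eq:Phi}
\varepsilon_n(\theta')=\xi_n+h\ell\big[\Phi((n-1)h)+o_P(1)\big]+O_P(h^2),
\end{equation}
uniformly in $n$ and $\theta'$.

Fix a path of $Z$ with a jump in $(0,1)$. Then $\Phi$ does not vanish identically on $[0,1)$. Otherwise $s_1Z_t+s_2L\int_0^tX_r\,dr$ would vanish there. The jump would force $s_1=0$ and then $X=0$, although $X$ has the same jump. By right continuity, $\Phi$ or $-\Phi$ has a positive infimum on some dyadic interval.

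The map $(\theta,b',s)\mapsto\Phi$ is continuous from a compact set into the supremum norm. Hence there is an almost surely finite $k=k(Z)$ such that every $\Phi$ satisfies $\Phi\ge1/k$ or $\Phi\le-1/k$ on some dyadic interval of length at least $2^{-k}$. Take the median of (\ref{eq:Phi}) over this interval at $\theta'=\tilde\theta$. With probability tending to $1$,
\[
\frac{h\ell}{2k}\le4^k\big(\mathcal C_N(\tilde\theta)+\mathcal C^0\big)+O_P(h^2)=O_P(h^{1/\alpha+1/2}+h^2).
\]
All the terms $O_P(h^2)$ come from (\ref{eq:chi}), and they vanish if $\omega_\theta=0$.
\end{proof}

From now on $\alpha<2/3$ and $\omega_\theta$ is as in Lemma \ref{lem:red}. By Lemma \ref{lem:one},
\[
\kappa=(\gamma-\bar\gamma)/h^2=O_P(1).
\]
On the event $|\kappa|\le K$, the variable $\bar\gamma$ takes at most $2K+1$ values. By a union bound it suffices to analyze Stages 2 and 3 for a \emph{deterministic} $\bar\gamma$ with $|\kappa|\le K$, for each fixed $K$. This is Le Cam's discretization device; see \cite[Section 5.7]{vdV}. Constants may now depend on $K$.

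Put $\beta_n^0=\beta_n(\rho)=1+O(\tau)$. By (\ref{eq:err}), for $n$ in block $j$,
\begin{equation}\label{eq:z}
z_n(\rho')=e_{n_j}+\beta_n(\rho')\xi_n+\sum_{n_j\le i<n}\beta_{i+1}(\rho')\big[h^2\kappa\xi_i+\chi_i+(\rho-\rho')m_i\big].
\end{equation}
The term $e_{n_j}$ cancels in $F_j(\rho')$ and $U_j(\rho')$. Thus $F_j:=F_j(\rho)$ and $U_j:=U_j(\rho)$ can be computed from
\[
z_n^0=\beta_n^0\xi_n+\sum_{n_j\le i<n}\beta_{i+1}^0(h^2\kappa\xi_i+\chi_i),
\]
and they depend only on the noise in block $j$. Let $V_j$ be the variation of $Z$ in that block, and put
\[
M_j=|\med_{I_j^-}\beta_n^0\xi_n|+|\med_{I_j^+}\beta_n^0\xi_n|,\qquad W_j=V_j/J+M_j/\Delta .
\]
The variable $V_j$ is positive $\alpha$-stable with scale of order $J$. By Lemma \ref{lem:med} and (\ref{eq:scales}), $\E M_j\le C\Delta$. Therefore
\begin{equation}\label{eq:W}
P(W_j>x)\le Cx^{-\alpha},\qquad |\med_{I_j^\pm}z_n^0|\le C\Delta W_j,\qquad |F_j|\le C\Delta W_j .
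\end{equation}

\begin{lemma}\label{lem:pole}
We have $\hat\rho-\rho=O_P(\Delta/\sqrt\tau)$. Moreover,
\[
\max_j|F_j(\hat\rho)-F_j|=o_P(\Delta),\qquad \max_j|U_j(\hat\rho)-U_j|=o_P(hJ).
\]
\end{lemma}

\begin{proof}
For $\rho'\in[1-\bar ah,1]$ we have $w|\rho-\rho'|\le C\tau$ and $\beta_n(\rho')/\beta_n^0=1+O(w|\rho-\rho'|)$. Since $|\xi_n|\le C(|z_n^0|+h^2V_j)$, equation (\ref{eq:z}) gives
\begin{equation}\label{eq:z2}
z_n(\rho')-e_{n_j}=z_n^0+(\rho-\rho')\sum_{n_j\le i<n}\beta_{i+1}(\rho')m_i
+O\big(w|\rho-\rho'|(|z_n^0|+h^2V_j)\big).
\end{equation}
As $w$ is odd, the median commutes with the increasing maps $x\mapsto x\pm Cw|\rho-\rho'||x|$. Using (\ref{eq:W}) we get
\begin{equation}\label{eq:slope}
F_j(\rho')=F_j+(\rho-\rho')\big[\Sigma_j(\rho')+O(w\Delta W_j)\big].
\end{equation}
Here $\Sigma_j(\rho')$ lies between the smallest and the largest of the sums $\sum_{n'\le i<n}\beta_{i+1}(\rho')m_i$ with $n'\in I_j^-$ and $n\in I_j^+$. Each sum has between $w$ and $3w$ terms.

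Put $\mu_j=m_{n_j}$. Within the block, $m_i=\rho^{i-n_j}\mu_j+O(hV_j)$. Call the block \emph{good} if $|\mu_j|>C_2hJW_j$. If $C_2$ is large, then on a good block the bracket in (\ref{eq:slope}) has the sign of $\mu_j$ and absolute value at least $w|\mu_j|/2$. Also $|F_j|/(w|\mu_j|)\le Ch/w=o(h)$ there. So the continuous function $F_j(\cdot)$ has a zero in $[1-\bar ah,1]$, and for $t>0$
\begin{equation}\label{eq:root}
\hat\rho_j>\rho+t\quad\Longrightarrow\quad\sign(\mu_j)F_j>tw|\mu_j|/2 .
\end{equation}

By (\ref{eq:kernel}), $\mu_j$ is symmetric stable with scale of order $hJ(j-1)^{1/\alpha}$, and it is independent of $W_j$. For $j\ge2$ the probability that block $j$ is not good is thus at most
\[
C\,\E\min\big(1,W_j(j-1)^{-1/\alpha}\big)\le C(j-1)^{-1/2}\,\E W_j^{\alpha/2}\le C(j-1)^{-1/2}.
\]
The expected number of such blocks is at most $C\sqrt B$.

The variable $F_j$ is an odd function of the noise, hence symmetric. It is the sum of
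\[
\sum_{i\in I_j^0}\beta_{i+1}^0\,h^2\int_i(\kappa+\omega_\theta(u_t))\,dZ_t
\]
and a variable depending only on the outer thirds. The first summand is symmetric stable with scale of order $\Delta$, because $\int_0^1|\kappa+\omega_\theta|^\alpha du\asymp1$. The second is independent of it and is $O_P(\Delta)$. So the density of $F_j/\Delta$ is bounded below on $[-1,1]$, and
\begin{equation}\label{eq:dens}
P(\pm F_j>x\Delta)\le\tfrac12-c\min(x,1),\qquad x\ge0 .
\end{equation}

Take $t=T\Delta/\sqrt\tau$, and let $A_j$ be the event on the right of (\ref{eq:root}). Given the noise before block $j$, its probability is at most $\frac12-c\min(1,T\sqrt\tau|\mu_j|/h)$, by (\ref{eq:dens}). For $j>B/2$ the scale of $\mu_j$ is of order $h$. By Markov's inequality, with probability at least $1-CT^{-1/2}$ there are at least $B/4$ blocks with $|\mu_j|\ge hT^{-1/2}$. In that case, for small $h$, the conditional probabilities sum to at most $B/2-c\sqrt{TB}$. The difference between $\sum_j\mathbf 1_{A_j}$ and this sum is a martingale with variance at most $B$.

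If $\hat\rho>\rho+t$, then by (\ref{eq:root}) at least $B/2$ blocks either satisfy $A_j$ or are not good. The inequalities of Chebyshev and Markov now give $P(\hat\rho>\rho+t)\le CT^{-1/2}$ for small $h$. The lower tail is treated in the same way, which proves the first claim.

It follows that $w|\hat\rho-\rho|=O_P(hJ\sqrt\tau)=o_P(hJ)$. By (\ref{eq:z2}) and (\ref{eq:slope}),
\[
|U_j(\hat\rho)-U_j|\le Cw|\hat\rho-\rho|V,\qquad |F_j(\hat\rho)-F_j|\le Cw|\hat\rho-\rho|(hV+M_j).
\]
Since $\E\sum_jM_j\le C\Delta/\tau\le Ch^2$, the other two claims follow.
\end{proof}

For Stage 3 put $R_j=F_j/(h^2U_j)$ and $\Omega=\kappa+\omega_\theta([0,1])$. Define
\begin{align*}
n^-(I)&=\#\{j:\ U_j\in[1.2\Lambda,1.8\Lambda],\ R_j\in I\},\\
n^+(I)&=\#\{j:\ U_j\in[\Lambda/2,3\Lambda],\ R_j\in I\}.
\end{align*}
Both are sums of independent indicators. The next lemma shows that the intensity of the ratios $R_j$ drops within distance $O(\eta)$ of the ends of $\Omega$.

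\begin{lemma}\label{lem:count}
There is a constant $C_3$ with the following property. For every sufficiently large $T$, all small $h$, and every interval $I\subset[-2/h,2/h]$ with $|I|\ge T\eta$:
\begin{itemize}
\item[(a)] $\E n^-(I)\ge4\lambda|I|/\eta$ if $I\subset\Omega$;
\item[(b)] $\E n^+(I)\le C_3|I|/\eta$;
\item[(c)] $\E n^+(I)\le C_3T^{-\alpha}|I|/\eta$ if the distance from $I$ to $\Omega$ is at least $T\eta$.
\end{itemize}
\end{lemma}

\begin{proof}
Consider one block and omit $j$. Take a configuration of jumps for which $W_j$ has the value $W$, and add a jump $(t,x)$ in a cell $i$ of the middle third. By the definition of $z_n^0$ and (\ref{eq:W}), the new statistics are
\begin{equation}\label{eq:add}
F=h^2\beta_{i+1}^0\,x(\kappa+\omega_\theta(u_t))+O(\Delta W),\qquad U=\max(x,0)+O(\tau|x|+JW).
\end{equation}
The remainder in $F$ does not depend on the added jump. Suppose that $\Lambda/4\le|x|\le T\Lambda$ and $W\le T$. Then $\tau|x|\le T\eta^\alpha J=o(J)$, so $U=\max(x,0)+o(\Lambda)$. If moreover $x>0$, then for small $h$
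\begin{equation}\label{eq:R}
|R-\kappa-\omega_\theta(u_t)|\le C\eta(1+W),
\end{equation}
with $C$ independent of $T$.

(a) Choose $W_0$ with $P(W\le W_0)\ge1/2$. Count the jumps $(t,x)$ in the middle third such that $x\in[1.4\Lambda,1.6\Lambda]$, the point $\kappa+\omega_\theta(u_t)$ lies in the middle half of $I$, and the configuration without this jump has $W\le W_0$. There is at most one, since $W_0J<\Lambda$. If there is one and $T$ is large, then by (\ref{eq:R}) the block is counted in $n^-(I)$. Theorem \ref{th:mecke} gives
\[
\E n^-(I)\ge Bwh\cdot\frac12\cdot\frac{|I|}{2\max|\omega_\theta'|}\cdot\Lambda^{-\alpha}\nu([1.4,1.6]).
\]
Now use $Bwh\ge1/4$, $\max|\omega_\theta'|\le2\max_D|Lb|$ and $\Lambda^\alpha=\eta$.

(b), (c) Let $A$ be the event $\{U\in[\Lambda/2,3\Lambda],\ R\in I\}$. The statistic $U$ is at most a constant times the variation of $Z$ in the middle third. Hence
\begin{equation}\label{eq:bias}
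\mathbf 1_A\le C\,\mathbf 1_A\sum\min(|x|/\Lambda,1),
\end{equation}
where the sum is over the jumps in that third.

Fix the configuration, and the cell and size of an added jump. Suppose that two positions of this jump both produce $A$, and let their values of $\omega_\theta$ differ by $d\ge0$. Then the values of $RU=F/h^2$ differ by exactly $\beta_{i+1}^0|x|d$, and those of $U$ by at most $Ch^2|x|d$. As $|R|\le2/h$,
\[
\beta_{i+1}^0|x|d\le3\Lambda|I|+Ch|x|d .
\]
So the positions producing $A$ have measure at most $C\min(1,\Lambda|I|/|x|)$. Applying Theorem \ref{th:mecke} to (\ref{eq:bias}) and using $Bwh\le1$, we get
\[
\E n^+(I)\le C\int\min(|x|/\Lambda,|I|)\,p(x)\,\nu(dx).
\]
Here $p(x)$ is the probability that adding a jump of size $x$ at some time in the middle third produces $A$.

If $|x|<\Lambda/4$, then by (\ref{eq:add}) the event $A$ requires $W\ge c/\eta$. So $p(x)\le C\eta^\alpha$, and this range contributes at most
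\[
C\eta^\alpha|I|(\Lambda|I|)^{-\alpha}\le CT^{-\alpha}|I|/\eta .
\]
The range $|x|>T\Lambda$ contributes at most $CT^{-\alpha}|I|/\eta$ as well. The remaining range has $\nu$-measure at most $C/\eta$, which proves (b). In case (c) and in this range, $A$ requires $W\ge cT$ by (\ref{eq:add}) and (\ref{eq:R}). Thus $p(x)\le CT^{-\alpha}$ there, which proves (c).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:upper}]
The claims on $\tilde\theta$ are Lemma \ref{lem:one}. Lemma \ref{lem:pole} gives $\hat a-a=O_P(r_a)$, since $\Delta/(h\sqrt\tau)=r_a$.

Lemma \ref{lem:pole} also shows that replacing $\rho$ by $\hat\rho$ changes $U_j$ by $o_P(\Lambda)$ and $R_j$ by $o_P(J/\Lambda)=o_P(\eta)$. This holds uniformly over the blocks for which, before or after the replacement, $U_j\in[\Lambda/2,3\Lambda]$ and $|R_j|\le2/h$. Hence, with probability tending to $1$, every grid interval satisfies
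\[
n^-(I^{\rm in})\le\hat n(I)\le n^+(I^{\rm out}),
\]
where $I^{\rm in}$ and $I^{\rm out}$ are obtained by shortening and lengthening $I$ by $\eta$ at each end.

Let $\Omega'=(x_-,x_+]$ be the largest grid interval in $\Omega$; its length is of order $1$. Fix a large $T$ with $C_3T^{-\alpha}\le\lambda/8$. Consider a grid interval $I$ of length $k\eta$, where $k\ge k_0$ and $k_0$ is large. If $I\subset\Omega'$, Lemma \ref{lem:count}(a) gives $\E n^-(I^{\rm in})\ge3\lambda k$. If $I$ is disjoint from $\Omega'$, apply (b) to the piece of $I^{\rm out}$ of length $(T+2)\eta$ nearest to $\Omega$, and (c) to the rest. This gives
\[
\E n^+(I^{\rm out})\le C_3(T+2)+\lambda k/8\le\lambda k/4 .
\]
By Chernoff's inequality, except with probability $e^{-ck}$,
\begin{equation}\label{eq:chern}
n^-(I^{\rm in})\ge2\lambda k\ \text{ in the first case},\qquad n^+(I^{\rm out})\le\lambda k/2\ \text{ in the second}.
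\end{equation}
We require (\ref{eq:chern}) for two families of such intervals. The first consists of those with an endpoint at $x_-$ or $x_+$; there are at most four for each $k$. The second consists of those of length at least $|\Omega'|$; their number is polynomial in $1/h$, and $k\ge c/\eta$ for each. The total probability of failure is at most $Ce^{-ck_0}+o(1)$.

Outside these exceptional events, $\mathcal E(\Omega')\ge\lambda|\Omega'|/\eta$. Let $I$ be a grid interval disjoint from $\Omega'$. If $|I|\ge|\Omega'|$, then $\mathcal E(I)<0$. Otherwise $I$ is contained in a grid interval of length $|\Omega'|$ disjoint from $\Omega'$, and $\mathcal E(I)\le\lambda|\Omega'|/(2\eta)$. So the maximizer $(x,x']$ meets $\Omega'$.

If $x\le x_--k_0\eta$, then removing $(x,x_-]$ increases $\mathcal E$. If $x\ge x_-+k_0\eta$, then adding $(x_-,x]$ increases $\mathcal E$. Thus $|x-x_-|<k_0\eta$, and likewise $|x'-x_+|<k_0\eta$.

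By (\ref{eq:omega}), $\kappa$ is the right endpoint of $\Omega$ if $L>0$ and the left endpoint if $L<0$. Also $\bar\gamma$ has the sign of $L$. Since $k_0$ can be arbitrarily large, $\hat\kappa-\kappa=O_P(\eta)$, that is, $\hat\gamma-\gamma=O_P(h^2\eta)$. Finally,
\[
\hat b-b=O_P(r_a+h\eta)=O_P(r_b).\qedhere
\]
\end{proof}

\section{Discussion}

Theorem \ref{th:main} does not contradict \cite{GM1,GM2}, which concern the discrete-time system at fixed $h$. It limits how far those results can be carried over to the continuous-time model. For $\alpha<2/3$, no choice of frequencies, weights or instruments recovers the discrete-time rate on a fixed time interval, and neither does exact maximum likelihood. By Theorem \ref{th:two} the obstruction is present near every interior parameter value. The lower bounds also persist in any larger model containing the systems considered here, for example one with unknown noise parameters.

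The matching upper bounds are proved only for first order systems at rest, with $\alpha$ and $C_0$ known. For CGMY noise they do not need $G$ or $M$. We have determined rates, but not optimal constants or limit distributions, and the constants of Section \ref{sec:method} have not been tuned for finite samples. Systems of higher order, growing time intervals and Variance Gamma noise are not treated.

\section{Appendix}

We collect the standard facts used above. The first is a special case of \cite[Theorem 33.1]{Sa}.

\begin{theorem}\label{th:sato}
Let a L\'evy process have exponent $\psi$ and L\'evy measure $\nu$. Let $f>0$ satisfy $\int(\sqrt f-1)^2d\nu<\infty$. Then the process with exponent $\psi(u)+\int(e^{iux}-1)(f(x)-1)\nu(dx)$ has an equivalent law on $[0,1]$.
\end{theorem}

For the next fact see \cite[Section 30]{Sa}.

\begin{theorem}\label{th:sub}
A symmetric $\alpha$-stable process $Z$ is a Brownian motion time changed by an independent $\alpha/2$-stable subordinator $S$. Given $S$, integrals $\int g\,dZ$ of bounded deterministic functions are jointly centered Gaussian, with covariances $\int g_1g_2\,dS$. Unconditionally, $\E\exp(i\int g\,dZ)=\exp(-c\int|g|^\alpha dt)$. The variable $S_t$ has the law of $t^{2/\alpha}S_1$, and $\E S_1^{-1}<\infty$.
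\end{theorem}

For finite measures put $\He^2(\mu,\mu')=\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$. For the statement on Poisson processes below, see \cite[Section 3.2]{Re}.

\begin{theorem}\label{th:hell}
For probability measures $\tv\le\He$, and $\He^2$ is subadditive over products. The Hellinger distance between a density $p$ and its translate by $t$ is at most $|t|\,\|(\sqrt p)'\|_{L^2}$. The laws of Poisson processes with finite intensities $\mu,\mu'$ are within total variation distance $\He(\mu,\mu')$.
\end{theorem}

The following is the Mecke formula \cite[Theorem 4.1]{LP}.

\begin{theorem}\label{th:mecke}
If $\Pi$ is a Poisson process with $\sigma$-finite intensity $\mu$ and $f\ge0$ is measurable, then
\[
\E\sum_{z\in\Pi}f(z,\Pi)=\int\E f(z,\Pi+\delta_z)\,\mu(dz).
\]
\end{theorem}

\begin{lemma}\label{lem:med}
Let $Z$ be symmetric $\alpha$-stable, and let $\beta_1,\dots,\beta_k\in(0,2]$ be deterministic. For all sufficiently large $k$,
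\[
\E\big|\med_{n\le k}\beta_n\xi_n\big|\le Ch^{1/\alpha}k^{-1/2}.
\]
\end{lemma}

\begin{proof}
For $s>0$ let $p(s)=P(Z_1>s)$. If the median exceeds $2h^{1/\alpha}s$, then at least $k/2$ of the $\xi_n$ exceed $h^{1/\alpha}s$. By Chernoff's inequality this has probability at most $(4p(s)(1-p(s)))^{k/2}$. The density of $Z_1$ is positive and continuous, and $p(s)\le Cs^{-\alpha}$. Hence
\[
4p(s)(1-p(s))=1-P(|Z_1|\le s)^2\le(1+s^2)^{-c}
\]
for some $c>0$. The claim follows from symmetry and $\int_0^\infty(1+s^2)^{-ck/2}ds\le Ck^{-1/2}$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BS} P.~J. Brockwell, E. Schlemm, Parametric estimation of the driving L\'evy process of multivariate CARMA processes from discrete observations, arXiv:1209.0952.
\bibitem{CP} E. Carlen, E. Pardoux, Differential calculus and integration by parts on Poisson space, in \emph{Stochastics, Algebra and Analysis in Classical and Quantum Dynamics}, Kluwer, 1990.
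\bibitem{CGMY} P. Carr, H. Geman, D. Madan, M. Yor, The fine structure of asset returns: an empirical investigation, \emph{J. Business} 75 (2002).
\bibitem{Cl} E. Cl\'ement, Hellinger and total variation distance in approximating L\'evy driven SDEs, arXiv:2103.09648.
\bibitem{CG} E. Cl\'ement, A. Gloter, Local asymptotic mixed normality property for discretely observed stochastic differential equations driven by stable L\'evy processes, \emph{Stochastic Process. Appl.} 125 (2015).
\bibitem{FF} V. Ferrazzano, F. Fuchs, Noise recovery for L\'evy-driven CARMA processes and high-frequency behaviour of approximating Riemann sums, arXiv:1210.1389.
\bibitem{GM1} L. Gerencs\'er, M. M\'anfay, Identification of finite dimensional L\'evy systems in financial mathematics, arXiv:1302.5221.
\bibitem{GM2} L. Gerencs\'er, M. M\'anfay, Identification of finite dimensional linear systems driven by L\'evy processes, arXiv:1308.1211.
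\bibitem{KM} O.~M. Kulyk, H. Masuda, LAD estimation of locally stable SDE, arXiv:2603.28564.
\bibitem{LP} G. Last, M. Penrose, \emph{Lectures on the Poisson Process}, Cambridge University Press, 2017.
\bibitem{LMS} M. Liero, A. Mielke, G. Savar\'e, Optimal entropy-transport problems and a new Hellinger--Kantorovich distance between positive measures, \emph{Invent. Math.} 211 (2018).
\bibitem{Ma} H. Masuda, Optimal stable Ornstein--Uhlenbeck regression, arXiv:2006.04630.
\bibitem{MS} D.~W. M\"uller, G. Sawitzki, Excess mass estimates and tests for multimodality, \emph{J. Amer. Statist. Assoc.} 86 (1991).
\bibitem{Re} R.-D. Reiss, \emph{A Course on Point Processes}, Springer, 1993.
\bibitem{Sa} K. Sato, \emph{L\'evy Processes and Infinitely Divisible Distributions}, Cambridge University Press, 1999.
\bibitem{SS} E. Schlemm, R. Stelzer, Quasi maximum likelihood estimation for strongly mixing state space models and multivariate L\'evy-driven CARMA processes, \emph{Electron. J. Stat.} 6 (2012).
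\bibitem{vdV} A.~W. van der Vaart, \emph{Asymptotic Statistics}, Cambridge University Press, 1998.
\end{thebibliography}

\end{document}
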